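\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}[1]{\varepsilon[#1]}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\rig}{\mathfrak{r}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Rigidity of hydrostatic laminates in planar compliance optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
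Relaxed compliance optimization is studied for a single surface load on a simply connected planar domain, with an isotropic material mixed with void or with a strictly softer isotropic material. Optimal rank two laminates are of hydrostatic or of shear type. For void these are the cases of principal stresses with equal and with opposite signs. Without any regularity assumption on the optimal design we prove that, up to a null set, hydrostatic laminates occur only inside substructures which exchange no force with the rest of the design, apart from a fixed uniform pressure if a soft phase is present. For the standard cantilever and carrier plate they do not occur at all. Whenever they are absent and the second phase is void, every open region of intermediate density is an exact Michell structure. If the density in such a region is bounded away from zero, the lamination direction is locally $H^1$, and it is locally Lipschitz if both families of layers are present throughout. The main tool is a unique continuation principle for a system which is elliptic only in the directions that carry stress.
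\end{abstract}

\section{Introduction}\label{sec:intro}
The homogenization method in shape optimization rests on a complete answer to a local question: for every stress one knows a stiffest microstructure, a sequential laminate. Much less is known about which of these microstructures an optimal design actually uses, and how they vary in space. Geihe and Rumpf \cite{GR15} base their adaptive finite element method on the observation that computed designs consist of sharply separated regions with different microstructure. To estimate the weights in their error bound they assume a displacement in $W^{2,\infty}$. They also eliminate the rotation angle of the laminate from the bound, because eigenvectors do not depend continuously on the stress. In this paper we determine structural properties of optimal designs from the optimality conditions alone.

Let us describe the results for material and void in two dimensions, under one surface load on a simply connected domain. Where the principal stresses have equal signs the optimal laminate is of \emph{hydrostatic} type. This is the regime of Hashin's coated spheres \cite{Ha62}, and it occupies an open set in stress space. We show that optimal designs can use it only in a degenerate situation. Almost every such point is interior to a substructure which is in equilibrium on its own, and on which the density equals the modulus of the trace of the stress (Theorem~\ref{thm:main}, which also covers a soft second phase). A balance of forces then excludes hydrostatic laminates for the cantilever and the carrier plate (Corollary~\ref{cor:bench}).

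Once they are excluded, and if no lower bound is imposed on the density, the region with principal stresses of equal sign is, up to a null set, open and completely solid (Corollary~\ref{cor:solid}). In open regions of intermediate density the nonconvex problem reduces to Michell's convex one. Where moreover the density stays away from zero, the rotation angle has no topological singularities, and in open regions of rank two laminates it obeys a universal Lipschitz bound (Theorem~\ref{thm:angle}). The density, in contrast, can be as rough as the load.

{\it Review of related work.}
For the relaxation and the optimal energy bounds we refer to \cite{KS86,AK93a,AK93b,ABFJ97,Al02}. The relaxed energy is polyconvex but not convex. Hence the regularity theory for the scalar problem \cite{Ca15}, which uses convexity, does not apply. Allaire and Aubry \cite{AA99} showed that no periodic microstructure is optimal if the principal stresses have opposite signs. By our results this is, for the cantilever and the carrier plate, the only regime in which rank two laminates appear. The multiplicity of minimizers in a related dilatational model is studied in \cite{GT23}.

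Michell's problem is known to arise in the limit of vanishing volume \cite{AK93b,Ol17,BIR23,AIR26}, whereas here the volume is finite. It is classical that the principal lines of smooth Michell fields form Hencky nets, see \cite{BGS08}. Singularities of the lamination direction are a main obstacle in de-homogenization \cite{PT08,AGP19}. Stutz et al.\ \cite{St20,St21} argue on mechanical and numerical grounds that in two dimensions they lie in solid or void regions. Theorem~\ref{thm:angle} is a rigorous form of this statement, and Remark~\ref{rem:sharp} shows that hydrostatic substructures have to be excluded for it.

Our proof starts from the familiar shift of the energy by a null Lagrangian \cite{KS86,CLM92}. It leads to a degenerate reduced Beltrami equation. In the uniformly elliptic case unique continuation for this equation is due to Alessandrini and Nesi \cite{AN09}, Astala and J\"a\"askel\"ainen \cite{AJ08}, and J\"a\"askel\"ainen \cite{Ja10}; see \cite{DGT23} for differential inclusions. From this theory we borrow the plan of proving, and then contradicting, vanishing of infinite order at density points. Its theorems are not available here, since our maps need not be quasiregular and can be constant on a proper open subset. We also adapt a degree argument of \v{S}ver\'ak \cite{Sv93}, the logarithmic test functions of quasiregular theory \cite{AIM09}, and an integration by parts of the kind used by Jin and Kohn \cite{JK00}. The step from Sobolev to Lipschitz directions has an analogue for the eikonal equation \cite{DI15}.

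Section~\ref{sec:basics} introduces the problem and its optimality conditions, and section~\ref{sec:elliptic} their elliptic structure. The rigidity theorem is proved in section~\ref{sec:rigid} and applied to specific loads in section~\ref{sec:data}. Section~\ref{sec:void} treats the regularity of the lamination parameters.

\section{Relaxed shape optimization and the two types of laminates}\label{sec:basics}
Let $D\subset\R^2$ be a bounded, simply connected Lipschitz domain with outer normal $n$. The clamped boundary $\Gamma_D$ is a finite, possibly empty, union of closed arcs, and a load $g\in L^2$ acts on $\Gamma_N=\partial D\setminus\Gamma_D$. We write $\eps{u}$ for the symmetric gradient and $H^1_{\Gamma_D}$ for the displacements vanishing on $\Gamma_D$. The set of equilibrated stresses
\[
 \Sigma=\Big\{\sigma\in L^2(D;\R^{2\times2}_{\rm sym})\;\Big|\;\int_D\sigma:\eps{\varphi}=\int_{\Gamma_N}g\cdot\varphi\quad\forall\varphi\in H^1_{\Gamma_D}\Big\}
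\]
is assumed to be nonempty. For a symmetric matrix $\xi$ with eigenvalues $\lambda_1,\lambda_2$ we denote by $|\xi|$ the Frobenius norm, by $\|\xi\|$ the spectral norm, and by $\dev\xi$ the trace free part, and we set $\rho(\xi)=|\lambda_1|+|\lambda_2|$. Furthermore, $a^\perp$ is the vector $a$ rotated by $\pi/2$, $a\wedge b=a^\perp\cdot b$, and $U_r$ is the open disc of radius $r$ about the origin.

The hard material $A$ is isotropic with bulk and shear moduli $\kappa,\mu>0$. The second phase $B$ is either isotropic with strictly smaller positive moduli, or it is void, $B=0$. We put $N=(B^{-1}-A^{-1})^{-1}$ in the first case and $N=0$ in the second, and define $p\ge0$ by $NI=pI$. The volume of the hard phase is weighted by a multiplier $l>0$. After rescaling the cost and the load we may assume
\[
 \tfrac1{4\kappa}+\tfrac1{4\mu}=1,\qquad l=1+2p .
\]
With $\nu=\frac1{2\mu}-1\in(-1,1)$ and $\cof\sigma=(\tr\sigma)I-\sigma$ Hooke's law reads
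\begin{equation}\label{eq:hooke}
 A^{-1}\sigma=(\tr\sigma)I-(1+\nu)\cof\sigma=2\dev\sigma+(1-\nu)\cof\sigma .
\end{equation}
Fix a lower bound $\theta_0\in[0,1)$ for the density. The relaxed problem is to minimize
\begin{equation}\label{eq:J}
\begin{aligned}
 J[\sigma,\theta]&=\int_D H(\sigma,\theta)+l\theta,\\
 H(\sigma,\theta)&=A^{-1}\sigma:\sigma+(1-\theta)\sup_{\eta\in\R^{2\times2}_{\rm sym}}\big(2\sigma:\eta-N\eta:\eta-\theta\|\eta\|^2\big)
\end{aligned}
\end{equation}
over $\sigma\in\Sigma$ and $\theta\in L^\infty(D;[\theta_0,1])$. Here $H$ is the Hashin--Shtrikman lower bound on the complementary energy, see \cite{AK93a} and \cite[Section 2.3]{Al02}. For $B=0$ it equals $A^{-1}\sigma:\sigma+\frac{1-\theta}{\theta}\rho(\sigma)^2$.

We call an admissible pair $(\sigma,\theta)$ \emph{stationary} if there are $u\in H^1_{\Gamma_D}$ and a measurable symmetric field $\eta$ with the following properties. Let $k=\|\eta\|$, and let $\sigma-N\eta=\tau_+-\tau_-$ be the decomposition into positive and negative parts. Then almost everywhere
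\begin{align}
 &\eta\,\tau_\pm=\pm k\,\tau_\pm,\qquad \tr\tau_++\tr\tau_-=\theta k, \label{eq:O1}\\
 &\eps{u}=A^{-1}\sigma+(1-\theta)\eta, \label{eq:O2}\\
 &N\eta:\eta+k^2\le l\ \text{ if }\theta<1,\qquad N\eta:\eta+k^2\ge l\ \text{ if }\theta>\theta_0 . \label{eq:O3}
\end{align}
Condition \eqref{eq:O1} says that $\eta$ attains the supremum in \eqref{eq:J}. These conditions are standard. We include their derivation because the energy is not differentiable in the void.

\begin{lemma}[Optimality conditions]\label{lem:opt}
Every global minimizer of $J$, and every local minimizer in $L^2\times L^2$, is stationary.
\end{lemma}

\textbf{Proof.}
Let $\Sigma_0=\Sigma-\Sigma$. By Korn's inequality $\Sigma_0^\perp=\eps{H^1_{\Gamma_D}}$. If $B\neq0$ the maximizer $\eta$ is unique and $|\eta|\le C|\sigma|$. So $H$ is of class $C^1$ with $\partial_\sigma H=2A^{-1}\sigma+2(1-\theta)\eta$ and $\partial_\theta H=-N\eta:\eta-k^2$. Variations of $\sigma$ and $\theta$ give \eqref{eq:O2} and \eqref{eq:O3}.

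If $B=0$, convexity in $\theta$ gives $\theta=\max\{\theta_0,\min\{1,\rho(\sigma)\}\}$. Thus $\sigma$ locally minimizes $\int_DA^{-1}\sigma:\sigma+\psi(\rho(\sigma))$, where $\psi(t)=\min_{\theta_0\le\theta\le1}(\frac{1-\theta}\theta t^2+\theta)$ is $C^1$ and Lipschitz on $[0,\infty)$. We have $\psi'(\rho)=2(1-\theta)\tilde k$ with $\tilde k=\rho/\theta$, and $\tilde k=1$ if $\theta=0$. The one sided directional derivative of the reduced functional is twice the support function of the set of all fields $A^{-1}\sigma+(1-\theta)\eta$ with $\eta\in\tilde k\,\partial\rho(\sigma)$ almost everywhere. This set is convex and weakly compact in $L^2$, and its support function is nonnegative on $\Sigma_0$. By the Hahn--Banach theorem it meets $\Sigma_0^\perp$, which is \eqref{eq:O2}. The inclusion for $\eta$ implies \eqref{eq:O1} and \eqref{eq:O3}.
\qed\medskip

Where $\theta_0<\theta<1$, the layers of the optimal orthogonal laminate are parallel to the eigenvectors of $\tau_++\tau_-$, in proportions given by the eigenvalues. The laminate has rank two if this matrix is invertible, and this can happen in two ways. If $\tau_+$ and $\tau_-$ both have rank one, then $\eta$ is trace free and we speak of \emph{shear type}. If one of them is definite, then $\eta=\pm I$ by \eqref{eq:O1} and \eqref{eq:O3}, and we speak of \emph{hydrostatic type}. All hydrostatic laminates thus lie in the sets
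\[
 \Hy_\pm=\{x\in D\mid \eta=\pm I\text{ and }\pm\sigma-pI\text{ is positive definite}\},\qquad \Hy=\Hy_+\cup\Hy_- .
\]
For $B=0$ conditions \eqref{eq:O1} and \eqref{eq:O3} yield
\begin{equation}\label{eq:void}
 \theta=\max\{\theta_0,\min\{1,\rho(\sigma)\}\},\qquad
 \Hy=\{\det\sigma>0,\ \theta_0\le|\tr\sigma|\le1\}.
\end{equation}

\section{A degenerate elliptic structure of the optimality conditions}\label{sec:elliptic}
Let $(\sigma,\theta)$ be stationary. Changing the signs of $g,\sigma,u,\eta$ exchanges $\Hy_+$ and $\Hy_-$, so we work with $\Hy_+$. Let $\phi\in H^2(D)$ be the Airy function, $\nabla^2\phi=\cof\sigma$, and set
\[
 y=\nabla\phi,\qquad \hs=\sigma-pI,\qquad \hat y=y-px,\qquad v=lx-u-(1+\nu)y .
\]
Then $\nabla\hat y=\cof\hs$, and \eqref{eq:hooke} and \eqref{eq:O2} give
\begin{equation}\label{eq:E}
 E:=\eps{v}=(1-\tr\hs)I-(1-\theta)\eta .
\end{equation}
On $\Hy_+$ we have $\hs=\tau_+$ and $\tr\hs=\theta>0$, and therefore $E=0$.

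We identify $\R^2$ with $\mathbb C$ and write $\omega=\frac12(\partial_1v_2-\partial_2v_1)$. Then $\partial_zv=\frac12\tr E+i\omega$, $|\partial_{\bar z}v|=\|\dev E\|$, and
\begin{equation}\label{eq:det}
 \det\nabla v=\det E+\omega^2 .
\end{equation}
By \eqref{eq:O3} the field $(1-\theta)\eta$ is bounded, and hence so is $\partial_{\bar z}v$. Calder\'on--Zygmund estimates give $v\in W^{1,q}_{\rm loc}$ for all $q<\infty$. By \eqref{eq:E} also $\Delta\phi=\tr\sigma\in L^q_{\rm loc}$, so $y\in W^{1,q}_{\rm loc}$. In particular $v$ and $y$ are continuous in $D$ and differentiable almost everywhere.

Our starting point is that the Jacobian of $v$ controls the derivatives of $v$ in all directions that carry stress.

\begin{lemma}[Ellipticity along the stress]\label{lem:key}
Where $\theta=1$ the strain $E$ is a multiple of $I$, and where $\theta<1$ we have $0\le E\le CI$. With $W=C(1+|\sigma|)$ and $C=C(A,B)$, almost everywhere
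\begin{equation}\label{eq:key}
 |E\hs|\le W\sqrt{\det E},\qquad |\nabla v\,\hs|\le W\sqrt{\det\nabla v}\,.
\end{equation}
Where $E=0$ we have $\tr\hs=\theta$, and also $\hs\ge0$ if $\theta<1$.
\end{lemma}

\textbf{Proof.}
The second inequality in \eqref{eq:key} follows from the first and \eqref{eq:det}. For $\theta=1$ all claims are immediate from \eqref{eq:E}. Let $\theta<1$, so that $\eta$, $\tau_\pm$, $\sigma$ and $E$ are bounded. Put $X=I-\eta$. Since $N\eta:\eta=2p-2p\tr X+NX:X$, condition \eqref{eq:O3} becomes
\[
 \beta_0:=p\tr X+1-k\ \ge\ \tfrac12(k-1)^2+\tfrac12NX:X\ \ge 0 .
\]
We have $\hs=\tau_+-\tau_--NX$, so \eqref{eq:O1} gives $\tr\hs=\theta k-2\tr\tau_--p\tr X$. Inserting this in \eqref{eq:E} we find
\[
 E=(1-\theta)(kI-\eta)+\beta I,\qquad \beta=\beta_0+2\tr\tau_- .
\]
The first term is positive semidefinite and annihilates $\tau_+$. Thus $E\ge\beta I\ge0$, and $\det E\ge\beta\Lambda$ for the largest eigenvalue $\Lambda$ of $E$. Moreover
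\[
 |E\tau_+|=\beta|\tau_+|\le C\beta,\qquad |E\tau_-|\le\Lambda\beta,\qquad |E\,NX|\le C\Lambda\sqrt{NX:X}\le C\Lambda\sqrt\beta .
\]
As $\beta\le\Lambda\le C$, each term is at most $C\sqrt{\beta\Lambda}$. This proves \eqref{eq:key}. Finally, $E=0$ forces $\beta=0$ and $\eta=kI$. Then $k=1$, $X=0$ and $\tau_-=0$, so $\hs=\tau_+$ has trace $\theta$.
\qed\medskip

For a bounded domain $\Omega$ let $\mathcal A(\Omega)$ be the class of continuous maps $v\in H^1(\Omega;\R^2)$ such that, for some constant $M$ and at almost every point, either $0\le\eps{v}\le MI$ or $\eps{v}\in\R I$. This class is invariant under dilations of the variable, under multiplication by positive numbers, and under addition of rigid motions $\rig(x)=b+cx^\perp$. For $v\in\mathcal A(\Omega)$ let $f\ge0$ be the negative part of the smallest eigenvalue of $E=\eps v$. Then
\begin{equation}\label{eq:f}
 E+fI\ge0,\qquad f^2\le\det E,\qquad f^2+\omega^2\le\det\nabla v .
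\end{equation}

\begin{lemma}[Topological properties]\label{lem:top}
Let $v\in\mathcal A(\Omega)$.
\begin{itemize}
\item[(a)] On every Jordan domain compactly contained in $\Omega$ the maximum of $|v|$ is attained on the boundary.
\item[(b)] Almost every point at which $E$ is negative definite has a neighborhood in which $E$ is negative definite almost everywhere.
\end{itemize}
\end{lemma}

\textbf{Proof.}
For $\zeta\in\mathbb C$ with $\Re\zeta>0$ let $v^\zeta(x)=v(x)+\zeta x$. At almost every point either $\partial_{\bar z}v=0$ or $|\partial_{\bar z}v|\le\Re\partial_zv\le M$. Hence $|\partial_{\bar z}v^\zeta|\le\frac{M}{M+\Re\zeta}|\partial_zv^\zeta|$. By the Stoilow factorization \cite[Section 5.5]{AIM09}, $v^\zeta$ is a holomorphic function composed with an orientation preserving homeomorphism. So it obeys the maximum principle and the argument principle, and $\zeta\to0$ proves (a).

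For (b) we may assume that the point is the origin, that $v(0)=0$, and that $v$ is differentiable there. The derivative is multiplication by a complex number $c$ with $\Re c=-2t<0$. Choose $r$ with $|v(x)-cx|\le tr/4$ on $\overline{U_r}\subset\Omega$, and fix $x'\in U_{r/4}$. The quotient $q(x)=(v(x)-v(x'))/(x-x')$ satisfies $|q-c|\le\frac23t$ on $\partial U_r$. If $\Re\zeta=t$, then $v^\zeta(x)-v^\zeta(x')=(q(x)+\zeta)(x-x')$ therefore has winding number one on $\partial U_r$, and $x'$ is its only zero. Thus $\Re q\neq-t$ on the connected set $\overline{U_r}\setminus\{x'\}$, and so $\Re q<-t$ there. This gives $E\le-tI$ almost everywhere in $U_{r/4}$.
\qed\medskip

The next estimate replaces the logarithmic Caccioppoli inequality for quasiregular maps. It does not depend on $M$.

\begin{lemma}[Logarithmic estimate of the Jacobian]\label{lem:log}
Let $v\in\mathcal A(\Omega)$ and $\chi\in C_c^\infty(\Omega;[0,1])$. For $0<\delta<1$ and $0<t\le\infty$ put $\Phi=(|v|^2+\delta^2)^{1/2}$, $L=\log(1/\delta)$ and $X_t=\{f>0,\ |v|\le t\}$. Then, with $C$ depending only on $\chi$ and with $\|v\|_2=\|v\|_{L^2(\Omega)}$,
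\begin{align}
 &\int\chi^2\det\nabla v\le C\|v\|_2^2, \label{eq:cacc}\\
 &\mathcal I(\delta):=\int\chi^2\,\frac{\det\nabla v}{\Phi^2}\le C\Big(\|v\|_2^2+\big(1+t^{-1}\|v\|_2\big)L+|X_t|\,L^2\Big). \label{eq:log}
\end{align}
\end{lemma}

\textbf{Proof.}
Every $w\in H^1(\Omega;\R^2)$ satisfies $2\det\nabla w=\div\big(2w\div w-\div(w\otimes w)\big)$, so that
\begin{equation}\label{eq:weakdet}
 \int\chi^2\det\nabla w=-2\int\chi\,(w\cdot\nabla\chi)\div w-\frac12\int\nabla^2(\chi^2)\,w\cdot w .
\end{equation}
For $w=v^\perp$ we have $\det\nabla w=\det\nabla v$ and $|\div w|=2|\omega|\le2\sqrt{\det\nabla v}$. Young's inequality gives \eqref{eq:cacc}.

Next take $w=v/\Phi$. Then $|w|\le1$ and $\nabla w=\Phi^{-1}(I-w\otimes w)\nabla v$. Using \eqref{eq:f} we obtain
\[
 \det\nabla w=\frac{\delta^2}{\Phi^4}\det\nabla v,\qquad \div w=\frac{(I-w\otimes w):E}{\Phi}\ge-\frac{2f}{\Phi}.
\]
Hence $|\div w|\le\div w+4f/\Phi$, and an integration by parts shows $\int\chi|\div w|\le C+4\int\chi f/\Phi$. We insert this in \eqref{eq:weakdet}, split the last integral at $|v|=t$, and use \eqref{eq:f} and \eqref{eq:cacc}:
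\[
 \frac{d\mathcal I}{dL}=2\int\chi^2\det\nabla w\le C+C\int\frac{\chi f}{\Phi}\le C\big(1+t^{-1}\|v\|_2\big)+C|X_t|^{1/2}\,\mathcal I^{1/2}.
\]
Since $\mathcal I$ is nondecreasing in $L$, integration yields
\[
 \mathcal I(\delta)\le\mathcal I(1)+C(1+t^{-1}\|v\|_2)L+C|X_t|^{1/2}L\,\mathcal I(\delta)^{1/2}.
\]
Here $\mathcal I(1)\le C\|v\|_2^2$ by \eqref{eq:cacc}, and Young's inequality gives \eqref{eq:log}.
\qed

\section{Rigidity of hydrostatic laminates}\label{sec:rigid}
We will split a stress field into two equilibrated parts with disjoint supports. The following lemma rules out that the two parts exert opposite forces on the boundary. We write $\partial_s$ for the derivative along $\partial D$ in the direction $n^\perp$, and $1_K$ for the characteristic function of $K$.

\begin{lemma}[Splitting of boundary values]\label{lem:trace}
Let $z,w\in H^1(D;\R^2)$ satisfy $\nabla w=1_K\nabla z$ for a Borel set $K$. Suppose that the trace of $z$ is absolutely continuous on an open arc $\Gamma\subset\partial D$. Then so is the trace of $w$, and $\partial_sw=\lambda\,\partial_sz$ on $\Gamma$ for a measurable function $\lambda$ with values in $[0,1]$.
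\end{lemma}

\textbf{Proof.}
It suffices to show for scalar functions that $w$ is absolutely continuous with $\partial_sw$ between $0$ and $\partial_sz$. Indeed, we may then apply this to $\xi\cdot z$ and $\xi\cdot w$ for all rational $\xi$. After a local bi-Lipschitz change of variables, $\Gamma$ lies on the first axis with $D$ above it. Consider a small rectangle $Q=(a,b)\times(0,h)$ and let $\pi$ be the path formed by its three sides in $D$. For almost all $a,b,h$ the map $\gamma=(w,z-w)$ is absolutely continuous on $\pi$, it attains its boundary traces at the end points, and $\dot w=1_K\dot z$ along $\pi$. In particular $z$ is absolutely continuous on $\partial Q$.

For $\Psi\in C_c^1(\R^2)$ the function $\Psi(\gamma)$ lies in $H^1\cap L^\infty$ and its gradient is parallel to $\nabla z$. By Stokes' formula
\begin{equation}\label{eq:stokes}
 \int_{\partial Q}\Psi(\gamma)\,dz=\int_Q\nabla(\Psi(\gamma))\wedge\nabla z=0 .
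\end{equation}
Thus the image of the finite measure $dz$ under $\gamma$ is zero, and the left side of \eqref{eq:stokes} vanishes for all bounded Borel functions $\Psi$.

Let $\pi_1$ and $\pi_0$ be the subsets of $\pi$ on which $\gamma$ has a nonzero horizontal, respectively vertical, derivative. By transversality the pairs in $\pi_1\times\pi_0$ with equal images are isolated, hence countable. Choose a countable union of compact sets $\pi_1'\subset\pi_1$ of full measure, and let $\Psi$ be the characteristic function of $\gamma(\pi_1')$. Then $\Psi(\gamma)\dot z=\dot w$ almost everywhere on $\pi$, and we conclude that
\[
 w(b,0)-w(a,0)=\int_a^b\Psi(\gamma)\,\partial_sz\ \in\ \Big[-\int_a^b(\partial_sz)_-\,,\ \int_a^b(\partial_sz)_+\Big].
\]
As this holds for almost all $a<b$, the claim follows.
\qed\medskip

With these preparations we can prove the rigidity theorem.

\begin{theorem}[Hydrostatic laminates lie in detached substructures]\label{thm:main}
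In the setting of section~\ref{sec:basics} let $(\sigma,\theta)$ be stationary. Fix a sign $\pm$ and put $\hs=\pm\sigma-pI$. Then there is an at most countable, possibly empty, family of relatively closed sets $K\subset D$, any two of which share at most one point, such that almost every point of $\Hy_\pm$ is an interior point of one of them. Each $K$ has the following properties.
\begin{itemize}
\item[(a)] $\int_K\theta>0$, and almost everywhere in $K$ we have $\tr\hs=\theta$, with $\hs\ge0$ where $\theta<1$.
\item[(b)] $\div(1_K\hs)=0$ in $D$.
\item[(c)] With $p_*=\frac{1+(1-\nu)p}{1+\nu}>0$ there are $c\in\R$ and a measurable $\lambda:\partial D\to[0,1]$ such that for all $\varphi\in C^\infty(\overline D;\R^2)$
\begin{equation}\label{eq:balance}
 \int_K\hs:\nabla\varphi=\int_{\Gamma_N}\lambda\,(\pm g-pn)\cdot\varphi+\int_{\Gamma_D}\lambda\,(p_*n+c\,n^\perp)\cdot\varphi .
\end{equation}
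\end{itemize}
\end{theorem}

For $B=0$ we have $p=0$, and (b) states that no force is transmitted between $K$ and $D\setminus K$.\medskip

\textbf{Proof.}
We treat the sign $+$ and use the map $v\in\mathcal A(D)$ of section~\ref{sec:elliptic}. The family consists of all sets $K=\{v=\rig\}$, with $\rig$ a rigid motion, for which $|K\cap\Hy_+|>0$. Two different rigid motions agree in at most one point, so the family is at most countable. Since $E=0$ almost everywhere on $K$ and $\theta>0$ on $\Hy_+$, Lemma~\ref{lem:key} gives (a).

\emph{Step 1: Proof of (b).}
We apply Lemma~\ref{lem:log} to $v-\rig$. As $f=0$ almost everywhere on $K$, we have $|X_t|\to0$ for $t\to0$. Letting first $\delta\to0$ and then $t\to0$ in \eqref{eq:log} shows $\mathcal I(\delta)=o(L^2)$. The functions $h_\delta=\log\Phi/\log\delta$ converge to $1_K$ pointwise and locally boundedly. By \eqref{eq:key}, which also holds for $v-\rig$,
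\begin{equation}\label{eq:cap}
 \int\chi\,|\hs\nabla h_\delta|\le\frac1L\int\chi\,\frac{|\nabla(v-\rig)\,\hs|}{\Phi}\le\frac{\|W\|_2\,\mathcal I(\delta)^{1/2}}{L}\longrightarrow0 .
\end{equation}
Since $\div(h_\delta\hs)=\hs\nabla h_\delta$ and $\chi$ is arbitrary, (b) follows.

\emph{Step 2: Proof of (c).}
By (b) there is $w\in H^1(D;\R^2)$ with $\nabla w=1_K\cof\hs=1_K\nabla\hat y$. The boundary tractions of $\hs$ and $1_K\hs$ are the distributions $-(\partial_s\hat y)^\perp$ and $-(\partial_sw)^\perp$. On each arc of $\Gamma_N$ we have $-(\partial_s\hat y)^\perp=g-pn$, and we apply Lemma~\ref{lem:trace} with $z=\hat y$. On each arc of $\Gamma_D$ we use instead
\[
 z=\hat y+\frac{v-\rig}{1+\nu}=p_*x-\frac{u+\rig}{1+\nu},
\]
which also satisfies $\nabla w=1_K\nabla z$. There $u=0$, so $-(\partial_sz)^\perp=p_*n+c\,n^\perp$ with a constant $c$ determined by $\rig$. The trace of $w$ is thus piecewise absolutely continuous. It belongs to $H^{1/2}(\partial D)$, so it has no jumps at the finitely many end points of the arcs. This proves \eqref{eq:balance}.

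It remains to show that $v$ is a rigid motion near almost every point of $\Hy_+$. Take a density point of $\Hy_+$, say the origin, which is an $L^2$ Lebesgue point of $\sigma$, and at which $\hs_0=\hs(0)$ is positive definite and $\hat y$ is differentiable with derivative $\cof\hs_0$. Put
\[
 d(r)=\min_\rig\|v-\rig\|_{L^2(U_r)}
\]
and assume for contradiction that $d(r)>0$ for all small $r$.

\emph{Step 3: Vanishing of infinite order.}
Let $\rig$ be optimal for $d(r)$, and define on $U_1$ the functions $v_r(x)=(v-\rig)(rx)$, $E_r=\eps{v_r}$, $\hs_r(x)=\hs(rx)$ and $W_r(x)=W(rx)$. They satisfy \eqref{eq:key}. As $r\to0$ we have $\hs_r\to\hs_0$ in $L^2(U_1)$, and the measure of $Y_r=\{E_r\ne0\}$ tends to zero. Since $\hs_0$ is positive definite, \eqref{eq:f} gives $|E_r|\le C_1\,\hs_0:E_r+C_2\sqrt{\det E_r}$. For a cutoff $\chi\in C_c^\infty(U_1;[0,1])$ equal to $1$ on $U_{1/2}$, equilibrium yields
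\[
 \int\chi\,\hs_0:E_r=\int\chi\,\hs_r:E_r+\int(\hs_r-\hs_0)\nabla\chi\cdot v_r .
\]
By \eqref{eq:key} and \eqref{eq:cacc} it follows that
\[
\begin{aligned}
 \int_{U_{1/2}}|E_r|&\le C\int_{Y_r}\chi W_r\sqrt{\det E_r}+C\|\hs_r-\hs_0\|_2\|v_r\|_2\\
 &\le C\big(\|W_r\|_{L^2(Y_r)}+\|\hs_r-\hs_0\|_2\big)\|v_r\|_2=o(1)\,\|v_r\|_2 .
\end{aligned}
\]
On a disc the planar Korn--Sobolev inequality $\min_\rig\|v-\rig\|_{L^2}\le C\|\eps v\|_{L^1}$ holds \cite[Chapter II]{Te85}. Hence
\[
 \mathcal N(r):=\log\frac{d(r)}{d(r/2)}\longrightarrow\infty\qquad(r\to0).
\]
In particular there are dyadic radii $r_j\to0$ with $\mathcal N(r_j/2)\ge\mathcal N(r_j)$. Put $\delta_j=e^{-2\mathcal N(r_j)}\to0$, and let $\rig_j$ be optimal for $d(r_j/4)$. By equivalence of norms on the rigid motions, $\|v-\rig_j\|_{L^2(U_{r_j})}\le C_0d(r_j)$ with an absolute constant $C_0\ge1$. The maps $v_j(x)=r_j(v-\rig_j)(r_jx)/(C_0d(r_j))$ belong to $\mathcal A(U_1)$ and satisfy
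\begin{equation}\label{eq:three}
 \|v_j\|_{L^2(U_1)}\le1,\qquad \|v_j\|_{L^2(U_{1/2})}\ge\delta_j^{1/2}/C_0,\qquad \|v_j\|_{L^2(U_{1/4})}\le\delta_j .
\end{equation}

\emph{Step 4: Smallness propagates in measure.}
Let $\hs_j=\hs_{r_j}$, $L_j=\log(1/\delta_j)$, $\Phi_j=(|v_j|^2+\delta_j^2)^{1/2}$ and
\[
 h_j=\min\big\{1,\ L_j^{-1}\log(\Phi_j/\delta_j)\big\}\in[0,1].
\]
We use \eqref{eq:log} for $v_j$ with $t=\infty$. Since $X_\infty\subset Y_{r_j}$, its right side is $o(L_j^2)$. As in \eqref{eq:cap} we obtain $\hs_j\nabla h_j\to0$ in $L^1_{\rm loc}(U_1)$. Every weak$^*$ limit $h$ of the $h_j$ thus satisfies $\div(h\hs_0)=0$, and it is constant because $\hs_0$ is invertible. From $\log(\Phi_j/\delta_j)\le|v_j|/\delta_j$ and \eqref{eq:three} we get $\int_{U_{1/4}}h_j\le C/L_j$. So the constant is zero, and $h_j\to0$ in $L^2(U_1)$.

\emph{Step 5: Smallness on a closed curve.}
The functions
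\[
 \psi_j(x)=r_j^{-1}\big|(\cof\hs_0)^{-1}(\hat y(r_jx)-\hat y(0))\big|
\]
converge to $|x|$ uniformly on $U_1$. Their gradients have the form $(\cof\hs_j)\xi_j$ with $|\xi_j|\le C$. The identity $((\cof\hs_j)\xi)^\perp=\hs_j\xi^\perp$ gives $|\nabla\psi_j\wedge\nabla h_j|\le C|\hs_j\nabla h_j|$. By Step 4,
\begin{equation}\label{eq:coarea}
 \int_{U_{3/4}}|\nabla\psi_j\wedge\nabla h_j|+h_j|\nabla\psi_j|\longrightarrow0 .
\end{equation}
Both $\psi_j$ and $h_j$ are continuous and in $H^1$. We choose mollifications $\tilde\psi_j$ and $\tilde h_j\ge0$ which differ from them by at most $1/j$ on $\overline{U_{3/4}}$ and still satisfy \eqref{eq:coarea}. By the coarea formula and Sard's theorem there are regular values $t_j\in(0.6,0.7)$ of $\tilde\psi_j$ for which the integral of $|\partial_s\tilde h_j|+\tilde h_j$ over $\{\tilde\psi_j=t_j\}\cap U_{3/4}$ tends to zero. Here $\partial_s$ is the tangential derivative.

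For large $j$ this level set is a compact one-dimensional manifold which separates $\overline{U_{1/2}}$ from $\partial U_{3/4}$. One of its components is therefore a Jordan curve $\gamma_j$ surrounding $U_{1/2}$. Its length is at least $\pi$, so $\max_{\gamma_j}h_j\to0$. Thus $|v_j|\le\Phi_j=\delta_j^{1-h_j}\le\delta_j^{3/4}$ on $\gamma_j$ for large $j$. By Lemma~\ref{lem:top}(a) the same bound holds in $U_{1/2}$. This contradicts the second inequality in \eqref{eq:three}.

Hence $d(r)=0$ for some $r>0$. Since the origin is a density point of $\Hy_+$, it is an interior point of a set of the family.
\qed

\section{Exclusion of hydrostatic laminates using the boundary data}\label{sec:data}
The right side of \eqref{eq:balance} involves the unknown design only through $\lambda$ and $c$. Often no choice of these is compatible with equilibrium. Case (i) below contains the standard cantilever and carrier plate, cf.\ \cite[Section 7]{GR15}.

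\begin{corollary}[Cantilever and carrier plate]\label{cor:bench}
Let $\Gamma_D$ be a straight segment with direction $e$, and let $g=g_0e$ with $g_0\ge0$. Assume that either
\begin{itemize}
\item[(i)] $D$ is a rectangle, $\Gamma_D$ is one of its sides, and $g$ is supported on the opposite side, or
\item[(ii)] $B=0$.
\end{itemize}
Then $|\Hy|=0$ for every stationary design.
\end{corollary}

\textbf{Proof.}
Suppose that the family in Theorem~\ref{thm:main} contains a set $K$, for either sign. In \eqref{eq:balance} let $\varphi$ be the constant outer normal of $\Gamma_D$.

If $B=0$ this gives $\lambda=0$ on $\Gamma_D$. Then $\varphi=e$ gives $\lambda g=0$, and $\varphi(x)=x$ gives $\int_K\theta=0$.

If $B\ne0$ we are in case (i) with $p>0$. We obtain $p_*\int_{\Gamma_D}\lambda+p\int_{\Gamma'}\lambda=0$, where $\Gamma'$ is the opposite side. So $\lambda$ vanishes on both sides. With $x_c$ the center of $D$, the choice $\varphi(x)=x-x_c$ gives $\int_K\theta=-p\int_{\partial D}\lambda\,n\cdot(x-x_c)\le0$.

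Both conclusions contradict Theorem~\ref{thm:main}(a).
\qed\medskip

For pure traction problems there is an explicit lower bound on the cost. Choosing $\eta=\pm I$ in \eqref{eq:J} and using \eqref{eq:hooke} we find
\begin{equation}\label{eq:tracebound}
 H(\sigma,\theta)+l\theta\ \ge\ (\pm\tr\sigma-2p-\theta)^2+2l(\pm\tr\sigma-p)-2(1+\nu)\det\sigma .
\end{equation}
If $\Gamma_D=\emptyset$, then $g$ determines the trace of $y$ up to a constant. The integral $J_\pm$ of the last two terms is therefore the same for all $\sigma\in\Sigma$, and $J\ge J_\pm$.

\begin{corollary}[Pure traction problems]\label{cor:traction}
Let $\Gamma_D=\emptyset$ and $\theta_0=0$, and fix a sign. Assume that $\int_\Gamma(\pm g-pn)\neq0$ for every arc $\Gamma\subset\partial D$ with distinct end points. If some stationary design has $|\Hy_\pm|>0$, then $\min J=J_\pm$.
\end{corollary}

\textbf{Proof.}
Take the sign $+$, a set $K$ from Theorem~\ref{thm:main}, and $w$ as in Step 2 of its proof. By assumption $\hat y$ maps $\partial D$ injectively onto a rectifiable Jordan curve. Let $T$ be the image of the vector measure $\partial_sw\,ds$ under this map. For $\Psi\in C_c^\infty(\R^2;\R^2)$ Stokes' formula gives
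\[
 \int\Psi\cdot dT=\int_D\sum_i\nabla(\Psi_i(\hat y))\wedge\nabla w_i=\int_K(\curl\Psi)(\hat y)\det\nabla\hat y .
\]
So $\div T=0$, and $T$ is the rotated gradient of a $BV_{\rm loc}$ function which is constant on either side of the curve. Hence $\partial_sw=\lambda_0\,\partial_s\hat y$ with a constant $\lambda_0$. The signed area $a=\int_D\det\nabla\hat y$ enclosed by the curve is not zero. Since the determinant is a null Lagrangian,
\[
 \lambda_0^2a=\int_D\det\nabla w=\int_K\det\nabla\hat y=\frac12\int_D\cof\nabla\hat y:\nabla w=\lambda_0a .
\]
From $\int_D\div w=\int_K\theta>0$ we get $\lambda_0\ne0$, so $\lambda_0=1$. Thus $(pI+1_K\hs,\,1_K\theta)$ is an admissible design. By Theorem~\ref{thm:main}(a) and \eqref{eq:O1} it gives equality in \eqref{eq:tracebound}, and the square vanishes. Its cost is $J_+$.
\qed

\begin{remark}[The exceptional case occurs]\label{rem:sharp}
Let $B=0$, $\theta_0=0$, $\Gamma_D=\emptyset$ and $D=U_1$. For a smooth convex $\phi$ with $\Delta\phi\le1$ put $\sigma=\cof\nabla^2\phi$, $\theta=\Delta\phi$ and $g=\sigma n$. This design has cost $J_+$ and is therefore optimal. For $\phi=\frac18|x|^2+t\Re(x^3)$ with small $t>0$ we have $\theta=\frac12$ and $K=\Hy_+=D$. The lamination direction then has a singularity of half integer index at the origin, in the middle of a region of intermediate density.
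\end{remark}

\section{Regularity of the lamination parameters}\label{sec:void}
In this section the second phase is void. We first record what the absence of $\Hy$ means for the design and for its approximations.

\begin{corollary}[Principal stresses of equal sign require solid material]\label{cor:solid}
Let $B=0$ and $\theta_0=0$.
\begin{itemize}
\item[(a)] If $(\sigma,\theta)$ is stationary and $|\Hy|=0$, then $\{\det\sigma>0\}$ agrees up to a null set with an open set $O$ in which $\theta=1$ and $\sigma$ is real analytic.
\item[(b)] Suppose that $|\Hy|=0$ for every minimizer, as in Corollary~\ref{cor:bench}. Let $(\sigma_j,\theta_j)$ be any admissible minimizing sequence. Then $|\{\sigma_j\in\mathcal K\}|\to0$ for every compact set $\mathcal K\subset\{\xi\mid\det\xi>0,\ |\tr\xi|<1\}$.
\end{itemize}
\end{corollary}

\textbf{Proof.}
(a) By \eqref{eq:void}, $|\tr\sigma|>1$ almost everywhere in $\{\det\sigma>0\}$. Where $\tr\sigma>1$ the strain $E$ is negative definite. By Lemmas~\ref{lem:top}(b) and~\ref{lem:key}, almost every such point has a neighborhood in which $\theta=1$. There $u$ solves the homogeneous Lam\'e system, so $\sigma$ is analytic and $\det\sigma>0$ is an open condition. The case $\tr\sigma<-1$ is symmetric.

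(b) Put $a(\xi)=|\tr\xi|$, $b(\xi)=|\lambda_1-\lambda_2|$ and $\Theta(t)=2t+(t-1)_+^2$. Then $F:=\min_\theta(H+\theta)=\max\{F_a,F_b\}$, where
\[
 F_a=\Theta(a)-2(1+\nu)\det,\qquad F_b=\Theta(b)+2(1-\nu)\det,\qquad F_a-F_b=(1-b)_+^2-(1-a)_+^2 .
\]
Any subsequence of $\sigma_j$ has a further subsequence which converges weakly to some $\sigma\in\Sigma$ and generates a Young measure $\mu_x$. Since the $\cof\sigma_j$ are gradients bounded in $L^2$, we have $\langle\mu_x,\det\rangle=\det\sigma(x)$ almost everywhere \cite{KP94}. Jensen's inequality thus holds for $F_a$ and $F_b$, and $\inf J\ge\int\langle\mu_x,F\rangle\ge\int F(\sigma)$. So $\sigma$ is an optimal stress and $\langle\mu_x,F\rangle=F(\sigma(x))$ almost everywhere.

Where $\det\sigma\le0$ we have $F(\sigma)=F_b(\sigma)$. This forces $F=F_b$ on the support of $\mu_x$, whereas $F>F_b$ on $\mathcal K$. At almost all other points $F(\sigma)=F_a(\sigma)$ and $|\tr\sigma|>1$. Strict convexity of $\Theta$ on $[1,\infty)$ then forces $\tr\xi=\tr\sigma(x)$ on the support. In both cases $\mu_x(\mathcal K)=0$, which proves the claim.
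\qed\medskip

Where $\det\sigma\le0$ we write
\[
 \sigma=s_1\,e_1\otimes e_1-s_2\,e_2\otimes e_2,\qquad Z=e_1\otimes e_1-e_2\otimes e_2,
\]
with $s_1,s_2\ge0$, $e_1=(\cos\alpha,\sin\alpha)$ and $e_2=e_1^\perp$. Thus $\alpha$ is the rotation angle of the laminate. The matrix $Z$ can be identified with $e^{2i\alpha}$ and is uniquely defined where $\sigma\ne0$. At intermediate densities, $s_i$ is the amount of material in the layers parallel to $e_i$.

\begin{theorem}[Michell structure and regularity of the rotation angle]\label{thm:angle}
Let $B=0$ and let $(\sigma,\theta)$ be stationary. Let $G\subset D$ be open with $\det\sigma\le0$ and $\rho(\sigma)\ge\theta_0$ almost everywhere in $G$. If $|\Hy|=0$, this holds for every open set in which $\theta_0<\theta<1$ almost everywhere.
\begin{itemize}
\item[(a)] If $\theta<1$ almost everywhere in $G$, then $\int_G\rho(\sigma)\le\int_G\rho(\sigma+\xi)$ for all symmetric divergence free $\xi\in L^2$ with compact support in $G$.
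\item[(b)] If $\theta$ is locally bounded away from zero in $G$, then $Z\in H^1_{\rm loc}(G)$. On every simply connected open subset the angle has a single valued branch $\alpha\in H^1_{\rm loc}$.
\item[(c)] If both assumptions hold and $\det\sigma<0$ almost everywhere in $G$, then $\alpha$ is locally Lipschitz. For $i=1,2$ we have $e_i\cdot\nabla s_i=-\theta\div e_i$ in the sense of distributions, and almost everywhere
\[
 |e_i\cdot\nabla\alpha|\le\frac1{\dist(x,\partial G)},\qquad |e_i\cdot\nabla s_i|\le\frac{\theta}{\dist(x,\partial G)} .
\]
\end{itemize}
\end{theorem}

\textbf{Proof.}
The assertion about $|\Hy|=0$ follows from \eqref{eq:void}. Write $\rho=\rho(\sigma)$. In $G$ we have $\theta=\min\{1,\rho\}$ and $2\dev\sigma=\rho Z$. By \eqref{eq:hooke} and \eqref{eq:O2} the field $V=u-(1-\nu)y$ satisfies
\[
 \eps V=S+P,\qquad S=\theta Z+(1-\theta)\eta,\qquad P=(\rho-1)_+Z .
\]
Here $k\le1$ where $\theta<1$, and $k=1$ where $0<\theta<1$. Therefore
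\begin{equation}\label{eq:S}
 I-S\ge2\theta\,e_2\otimes e_2,\qquad I+S\ge2\theta\,e_1\otimes e_1,\qquad S\tau_\pm=\pm\tau_\pm ,
\end{equation}
with $\tau_+=s_1e_1\otimes e_1$ and $\tau_-=s_2e_2\otimes e_2$. In particular $\|S\|\le1$ and $S:\sigma=\rho$.

(a) Here $P=0$. So $\rho(\sigma+\xi)\ge S:(\sigma+\xi)=\rho(\sigma)+\eps V:\xi$, and the last term has integral zero.

(b) For $x,x'\in G$ let a prime denote evaluation at $x'$, and set
\[
 Q(x,x')=(S-S'):\sigma=(I-S'):\tau_++(I+S'):\tau_- .
\]
We have $(S-S')\sigma=(I-S')\tau_++(I+S')\tau_-$ and $(I\pm S')^2\le2(I\pm S')$. Together with \eqref{eq:S} and $|Z-Z'|^2=8\sin^2(\alpha-\alpha')$ this gives
\begin{equation}\label{eq:Q}
 \tfrac14\rho\,\theta'\,|Z-Z'|^2\le Q\le2\rho,\qquad |(S-S')\sigma|^2\le2\rho\,Q .
\end{equation}
Fix $\chi\in C_c^\infty(G;[0,1])$. For small $h\in\R^2$ write $\Delta_hw=w(\cdot+h)-w$ and $\mathcal Q(h)=\int\chi^2(x)\,Q(x,x+h)\,dx$. Note that $\Delta_hS:\Delta_h\sigma=Q(x,x+h)+Q(x+h,x)$. Also $P$ is the difference between $2\dev\sigma$ and its projection onto a ball, so $\Delta_hP:\Delta_h\sigma\ge\frac12|\Delta_hP|^2$. The field $\cof\nabla^2(\chi^2\Delta_h\phi)$ is divergence free and compactly supported, hence orthogonal to $\Delta_h\eps V$. Expanding it we obtain
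\[
 \mathcal Q(h)+\frac12\int\chi^2|\Delta_hP|^2\le C\int\chi\,\big|(\cof\Delta_h\eps V)\Delta_hy\big|+\Big|\int\Delta_h\phi\;\cof\Delta_h\eps V:\nabla^2(\chi^2)\Big| .
\]
In the last integral we move the difference from $\eps V$ to the other factors. Since $\phi\in H^2$, it is $O(|h|^2)$. The contribution of $P$ to the first integral is absorbed on the left up to $C\|\Delta_hy\|_2^2=O(|h|^2)$. For the contribution of $S$ we use $\Delta_hy(x)=\int_0^1\cof\sigma(x_t)\,h\,dt$ with $x_t=x+th$. By \eqref{eq:Q},
\[
\begin{aligned}
 |(\cof\Delta_hS)\Delta_hy|(x)&\le|h|\int_0^1|(S(x+h)-S(x))\,\sigma(x_t)|\,dt\\
 &\le|h|\int_0^1\sqrt{2\rho(x_t)}\,\Big(Q(x_t,x+h)^{1/2}+Q(x_t,x)^{1/2}\Big)\,dt .
\end{aligned}
\]
We multiply by $\chi(x)\le\chi(x_t)+C|h|$ and integrate. The finite quantity $M(r)=\sup_{|h|\le r}\mathcal Q(h)$ then satisfies $M(r)\le Cr\,M(r)^{1/2}+Cr^2$, so $M(r)\le Cr^2$. The lower bound in \eqref{eq:Q} gives $Z\in H^1_{\rm loc}(G)$. Circle valued $H^1_{\rm loc}$ maps on simply connected domains have $H^1_{\rm loc}$ liftings \cite{BZ88}, which provides $\alpha$.

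(c) We work in a disc of radius $R$ about $x_0$ which is compactly contained in $G$. Now $\eta=Z$, and so $\eps V=Z$. In complex notation $\partial_{\bar z}V=e^{2i\alpha}$ and $\partial_zV=i\tilde\omega$ with a real function $\tilde\omega$. Equating the mixed derivatives gives $\nabla\tilde\omega=2Z\nabla\alpha$. Thus both $(e_1\cdot\nabla\alpha)e_1$ and $(e_2\cdot\nabla\alpha)e_2$, being $\frac12(I\pm Z)\nabla\alpha$, are gradients. With $c_1=\div e_1=e_2\cdot\nabla\alpha$ and $c_2=\div e_2=-e_1\cdot\nabla\alpha$ this reads
\[
 \div(c_1e_1)=\div(c_2e_2)=0,
\]
a weak form of Hencky's classical relations.

Let $e$ be one of the fields $\pm e_1,\pm e_2$ and let $c=\div e$, so that $\div(ce)=0$. For $0<t<1$ put $\zeta=t(R-|x-x_0|)_+$ and $q=c\zeta-1\in L^2$. Then $\div(qe)=c\,(e\cdot\nabla\zeta-1)$. For $e\in H^1$ and $q\in L^2$ with $\div(qe)\in L^1$, the commutator lemma of DiPerna and Lions \cite[Lemma II.1]{DL89} shows that the mollifications $q^\epsilon$ satisfy $\div(q^\epsilon e)\to\div(qe)$ in $L^1_{\rm loc}$. We may therefore apply the chain rule to smooth approximations of the positive part, and obtain
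\[
 \div(q_+e)=1_{\{q>0\}}\,c\,(e\cdot\nabla\zeta-1).
\]
The left side has integral zero because $q_+$ has compact support. The right side is strictly negative on $\{q>0\}$, so this set is null. Hence $c\zeta\le1$. Varying the sign of $e$, the number $t$ and the disc, we conclude that $|c_i|\le1/\dist(x,\partial G)$.

Finally, equilibrium gives $\div(s_1e_1)=\div(\sigma e_1)=\sigma:\nabla e_1=-s_2c_1$, and likewise $\div(s_2e_2)=-s_1c_2$. Since $s_1+s_2=\theta$, this is $e_i\cdot\nabla s_i=-\theta c_i$.
\qed

\begin{remark}[Location of singularities]
In the situation of Corollary~\ref{cor:solid}(a) let $D_0$ be the relatively closed set of points at which the essential lower limit of $\theta$ is zero. Part (b) applies to $G=D\setminus(\overline O\cup D_0)$. Topological singularities of the lamination direction are thus confined to $D_0$ and to the closure of the solid set $O$.
\end{remark}

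\begin{remark}[No regularity across the layers]
Let $B=0$, $D=(0,1)^2$ and $\Gamma_D=\emptyset$. Take measurable functions $s_1(x_2),s_2(x_1)>0$ with $\theta_0<s_1+s_2<1$, and let $g$ be the traction of $\operatorname{diag}(s_1,-s_2)$. Choosing $\eta=\operatorname{diag}(1,-1)$ in \eqref{eq:J} gives
\[
 H(\sigma,\theta)+\theta\ge(\sigma_{11}-\sigma_{22}-\theta)^2+4\sigma_{12}^2+2(\sigma_{11}-\sigma_{22})+2(1-\nu)\det\sigma .
\]
The integral of the last two terms depends only on $g$. Hence $\sigma=\operatorname{diag}(s_1,-s_2)$, $\theta=s_1+s_2$ is the unique minimizer. The angle is constant, while the density, the lamination ratio $s_2/\theta$ and the strain $\eps u=Z+(1-\nu)\cof\sigma$ are as rough as the load. Already for piecewise constant loads they jump across lines running through the whole domain, and $u\notin W^{2,\infty}_{\rm loc}$.
\end{remark}

\section{Conclusion}\label{sec:sum}
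Hydrostatic and shear laminates are both locally optimal on open sets of stresses, but they play very different roles in planar single load optimization. Hydrostatic laminates occur only in detached substructures, and the cantilever and the carrier plate admit none. For material and void, open regions of intermediate density are then Michell structures. Where their density stays away from zero, the rotation angle is the regular parameter and the density may be rough. In open regions of rank two laminates of this kind, each layer thickness has a bounded derivative along its own layers and none in general across them. This suggests mesh refinement aligned with the lamination. We have not shown that the set of intermediate densities has interior points, so Theorem~\ref{thm:angle}, unlike Theorem~\ref{thm:main}, is a statement about open regions. Several load cases and three dimensions are not covered by our arguments.

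\begin{thebibliography}{ABFJ97}
\bibitem[AA99]{AA99} G.~Allaire, S.~Aubry. On optimal microstructures for a plane shape optimization problem. \emph{Struct. Optim.} 17 (1999).
\bibitem[ABFJ97]{ABFJ97} G.~Allaire, E.~Bonnetier, G.~Francfort, F.~Jouve. Shape optimization by the homogenization method. \emph{Numer. Math.} 76 (1997).
\bibitem[AGP19]{AGP19} G.~Allaire, P.~Geoffroy-Donders, O.~Pantz. Topology optimization of modulated and oriented periodic microstructures by the homogenization method. \emph{Comput. Math. Appl.} 78 (2019).
\bibitem[AIM09]{AIM09} K.~Astala, T.~Iwaniec, G.~Martin. \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.
\bibitem[AIR26]{AIR26} D.~Andreakis, F.~Iurlano, F.~Rindler. Shape optimization of light structures with general Hooke's laws. arXiv:2609.08732.
\bibitem[AJ08]{AJ08} K.~Astala, J.~J\"a\"askel\"ainen. Homeomorphic solutions to reduced Beltrami equations. arXiv:0812.2322.
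\bibitem[AK93a]{AK93a} G.~Allaire, R.~V.~Kohn. Explicit optimal bounds on the elastic energy of a two-phase composite in two space dimensions. \emph{Quart. Appl. Math.} 51 (1993).
\bibitem[AK93b]{AK93b} G.~Allaire, R.~V.~Kohn. Optimal design for minimum weight and compliance in plane stress using extremal microstructures. \emph{Eur. J. Mech. A Solids} 12 (1993).
\bibitem[Al02]{Al02} G.~Allaire. \emph{Shape Optimization by the Homogenization Method}. Springer, 2002.
\bibitem[AN09]{AN09} G.~Alessandrini, V.~Nesi. Beltrami operators, non-symmetric elliptic equations and quantitative Jacobian bounds. \emph{Ann. Acad. Sci. Fenn. Math.} 34 (2009).
\bibitem[BGS08]{BGS08} G.~Bouchitt\'e, W.~Gangbo, P.~Seppecher. Michell trusses and lines of principal action. \emph{Math. Models Methods Appl. Sci.} 18 (2008).
\bibitem[BIR23]{BIR23} J.-F.~Babadjian, F.~Iurlano, F.~Rindler. Shape optimization of light structures and the vanishing mass conjecture. \emph{Duke Math. J.} 172 (2023).
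\bibitem[BZ88]{BZ88} F.~Bethuel, X.~Zheng. Density of smooth functions between two manifolds in Sobolev spaces. \emph{J. Funct. Anal.} 80 (1988).
\bibitem[Ca15]{Ca15} J.~Casado-D\'{\i}az. Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems. \emph{SIAM J. Control Optim.} 53 (2015).
\bibitem[CLM92]{CLM92} A.~V.~Cherkaev, K.~A.~Lurie, G.~W.~Milton. Invariant properties of the stress in plane elasticity and equivalence classes of composites. \emph{Proc. Roy. Soc. London A} 438 (1992).
\bibitem[DGT23]{DGT23} G.~De~Philippis, A.~Guerra, R.~Tione. Unique continuation for differential inclusions. arXiv:2312.05022.
\bibitem[DI15]{DI15} C.~De~Lellis, R.~Ignat. A regularizing property of the 2D-eikonal equation. \emph{Comm. Partial Differential Equations} 40 (2015).
\bibitem[DL89]{DL89} R.~J.~DiPerna, P.-L.~Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98 (1989).
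\bibitem[GR15]{GR15} B.~Geihe, M.~Rumpf. A posteriori error estimates for sequential laminates in shape optimization. arXiv:1501.07461.
\bibitem[GT23]{GT23} Y.~Grabovsky, L.~Truskinovsky. A class of nonlinear elasticity problems with no local but many global minimizers. arXiv:2301.01870.
\bibitem[Ha62]{Ha62} Z.~Hashin. The elastic moduli of heterogeneous materials. \emph{J. Appl. Mech.} 29 (1962).
\bibitem[Ja10]{Ja10} J.~J\"a\"askel\"ainen. On reduced Beltrami equations and linear families of quasiregular mappings. arXiv:1009.2614.
\bibitem[JK00]{JK00} W.~Jin, R.~V.~Kohn. Singular perturbation and the energy of folds. \emph{J. Nonlinear Sci.} 10 (2000).
\bibitem[KP94]{KP94} D.~Kinderlehrer, P.~Pedregal. Gradient Young measures generated by sequences in Sobolev spaces. \emph{J. Geom. Anal.} 4 (1994).
\bibitem[KS86]{KS86} R.~V.~Kohn, G.~Strang. Optimal design and relaxation of variational problems I--III. \emph{Comm. Pure Appl. Math.} 39 (1986).
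\bibitem[Ol17]{Ol17} H.~Olbermann. Michell trusses in two dimensions as a $\Gamma$-limit of optimal design problems in linear elasticity. arXiv:1703.05989.
\bibitem[PT08]{PT08} O.~Pantz, K.~Trabelsi. A post-treatment of the homogenization method for shape optimization. \emph{SIAM J. Control Optim.} 47 (2008).
\bibitem[St20]{St20} F.~C.~Stutz, J.~P.~Groen, O.~Sigmund, J.~A.~B{\ae}rentzen. Singularity aware de-homogenization for high-resolution topology optimized structures. \emph{Struct. Multidiscip. Optim.} 62 (2020).
\bibitem[St21]{St21} F.~C.~Stutz, T.~F.~Olsen, J.~P.~Groen, N.~Aage, O.~Sigmund, J.~A.~B{\ae}rentzen, J.~Solomon. Synthesis of frame field-aligned multi-laminar structures. arXiv:2104.05550.
\bibitem[Sv93]{Sv93} V.~\v{S}ver\'ak. On Tartar's conjecture. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993).
\bibitem[Te85]{Te85} R.~Temam. \emph{Mathematical Problems in Plasticity}. Gauthier-Villars, 1985.
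\end{thebibliography}

\end{document}
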